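\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\nuc}{\mbox{$\parallel\!\leadsto$}}
\newcommand{\C}{\mathrm{C}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\DP}{\mathrm{D}^p}
\newcommand{\Sg}[1]{\Sigma^p_{#1}}
\newcommand{\Pg}[1]{\Pi^p_{#1}}
\newcommand{\Dg}[1]{\Delta^p_{#1}}
\newcommand{\Tg}[1]{\Theta^p_{#1}}
\newcommand{\SOL}{\mathit{SOL}}
\newcommand{\Mod}{\mathit{Mod}}
\newcommand{\on}{\mathit{on}}
\newcommand{\supp}{\mathit{supp}}
\newcommand{\clo}{\langle\Gamma\rangle}

\title{Compilability of Abduction in All Finite Boolean Constraint Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
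\maketitle

\begin{abstract}
Liberatore and Schaerf showed that preprocessing the theory and the hypotheses
does not simplify abduction from general or Horn theories. We determine the
effect of preprocessing for every finite Boolean constraint language. The
classification covers existence, verification, relevance, and necessity, with no
ordering and with the five standard orderings on explanations. Four problems over
the languages that are 1-valid but not Schaefer are coNP-hard, yet become
polynomial after a preprocessing step with output of polynomial size. Every other
problem is either polynomial, or complete both for a complexity class and for the
corresponding compilability class. Under a non-uniform version of the
Satisfiability Hypothesis, these complete problems cannot be solved even with
stored data and query time $2^{O(N^{1-\epsilon})}$, where $N$ is the number of
variables and constraints.
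\end{abstract}

\tableofcontents

\section{Introduction}

Abduction looks for assumptions that, together with a theory, account for an
observation. In diagnosis, the theory describes a system and the assumptions are
its possible faults. Both are written once, while the observations change from
one case to the next. We may therefore spend a long time on the theory and the
assumptions, store the outcome, and use it whenever an observation arrives. The
following example shows what can be gained.

\begin{example}
On a server, a full disk ($d$) causes a failed backup ($b$) or a lost log ($l$).
A network outage ($n$) causes a failed backup. Both effects raise an alarm ($a$):
\[
T=\{d\to b\vee l,\ n\to b,\ b\to a,\ l\to a\}.
\]
The possible faults are $d$ and $n$. To see that $d$ explains the alarm we have
to reason by cases, which is expensive in a large theory. However, we can record
in advance that the two faults together entail $d,n,a,b$, and that $d$ alone
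entails $d,a$. The first list shows that $\{a,b\}$ has an explanation and that
$\{l\}$ has none. The second shows that every explanation of $\{a,b\}$ contains
$n$.
\end{example}

The complexity of propositional abduction was analyzed by Eiter and
Gottlob~\cite{EG}. Liberatore and Schaerf~\cite{LS} studied it in the
compilability framework of Cadoli et al.~\cite{CDLS}, and proved that hardness
survives preprocessing. Their proofs cover general and Horn theories, under every
ordering that is ``meaningful and irredundant''. For definite Horn theories they
work out the ordering by cardinality. Their reductions put all possible clauses
in one theory and guard each by selector variables. Guarded clauses are not
available in Krom, affine, or purely implicative theories.

The later work on restricted theories that we know of concerns complexity without
this kind of preprocessing. Creignou and Zanuttini~\cite{CZ} and Nordh and
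Zanuttini~\cite{NZ} classified the existence of explanations over Boolean
constraint languages. Relevance to explanations of least size was settled for
Krom theories by Creignou, Pichler, and Woltran~\cite{CPW}, and for affine ones
by Creignou, Olive, and Schmidt~\cite{COS}. Mahmood, Meier, and
Schmidt~\cite{MMS} studied parameterized versions. Schmidt et al.~\cite{SMLF}
classified relevance to subset-minimal explanations, apart from the 1-valid
affine languages. Hardness results of this kind do not settle compilability,
because a reduction may hide the hard instance in the theory.

In this paper we extend the analysis of Liberatore and Schaerf to every finite
Boolean constraint language. We give the exact compilability class of each of
their problems, with no ordering and with each of their five concrete orderings
(Theorem~\ref{main}). Arbitrary orderings are not considered. The languages fall
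into seven types. In six of them, hardness always survives preprocessing. In the
remaining one, four hard problems are solved by the lists of the example, while
all others keep their full complexity. Our reductions also turn a circuit into a
theory of linear size. This gives conditional lower bounds for preprocessing with
output of nearly exponential size (Theorem~\ref{size} and Corollary~\ref{sh}).

\section{Preliminaries}

An instance of abduction is a triple $\langle H,M,T\rangle$. Here $T$ is a
propositional theory, $H$ is a set of variables called hypotheses, and
$M\subseteq \mathit{Var}(T)\cup H$ is a set of variables called manifestations.
The sets $H$ and $M$ may overlap. The solutions, or explanations, are
\[
\SOL(H,M,T)=\{S\subseteq H \mid S\cup T \text{ is consistent and } S\cup T\models M\}.
\]
We write $S+h$ for $S\cup\{h\}$ and $S-h$ for $S\setminus\{h\}$.

A solution is \emph{minimal} if no solution is preferred to it. With no ordering,
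all solutions are minimal. The two prioritizations below use a partition of $H$
into classes $H_1,\ldots,H_d$, from the most to the least likely. The set $S$ is
preferred to $S'$ under the following conditions.

\begin{description}
\item[$\subseteq$-preference:] $S\subsetneq S'$.
\item[$\leq$-preference:] $|S|<|S'|$.
\item[$\subseteq$-prioritization:] $S\cap H_i\subsetneq S'\cap H_i$ for the
largest $i$ at which these two sets differ.
\item[$\leq$-prioritization:] $|S\cap H_i|<|S'\cap H_i|$ for the largest $i$ at
which these two numbers differ.
\item[Penalization:] $S$ has smaller total weight than $S'$, where each
hypothesis has a positive integer weight written in binary.
\end{description}

Each preference is a prioritization with one class. Moreover,
$\leq$-prioritization is penalization with weight $(|H|+1)^i$ on $H_i$. The
problems are those of~\cite{LS}.

\begin{description}
\item[Existence:] decide whether a solution exists.
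\item[Verification:] decide whether a given set is a minimal solution.
\item[Relevance:] decide whether a given $h\in H$ is in some minimal solution.
\item[Necessity:] decide whether solutions exist and all minimal ones contain a
given $h\in H$. The complement of this problem is \emph{dispensability}.
\end{description}

A \emph{language} $\Gamma$ is a finite set of non-empty Boolean relations. A
$\Gamma$-theory is a finite set of constraints $R(x_1,\ldots,x_r)$ with
$R\in\Gamma$; variables may be repeated. The language is \emph{1-valid} if all
its relations contain the all-true tuple, and \emph{0-valid} if they contain the
all-false tuple. It is Horn, dual Horn, Krom, or affine if all its relations are
conjunctions of, respectively, Horn clauses, dual Horn clauses, clauses of at
most two literals, or equations modulo 2. In these four cases it is called
\emph{Schaefer}, and satisfiability of $\Gamma$-theories with additional unit
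clauses is polynomial~\cite{Sch}.

\begin{definition}[Type]
The type of $\Gamma$ is the number of the first condition below that it
satisfies.
\begin{enumerate}
\item All its relations are conjunctions of equalities, unit clauses, and
formulae of one further kind, the same for the whole language: negative clauses,
positive clauses, or disequalities.
\item It is dual Horn.
\item It is affine and 1-valid.
\item It is Horn and 1-valid, that is, definite Horn.
\item It is Schaefer.
\item It is 1-valid.
\item No condition.
\end{enumerate}
Throughout the paper, $k=1$ for types 1--5 and $k=2$ for types 6 and 7.
\end{definition}

The general, Horn, and definite Horn theories of~\cite{LS} have types 7, 5, and
4. The clauses of length at most three that have a positive literal, as in the
example, form a language of type 6.

Let $\clo$ be the set of relations definable from $\Gamma$ and equality by
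conjunction and existential quantification. These sets are described by Post's
lattice~\cite{Post,BRSV}; see also~\cite[Table~1]{MMS}. We use the following part
of that description. The usual names of the sets are in parentheses.

\begin{fact}\label{post}
Depending on the type of $\Gamma$, the set $\clo$ contains:
\begin{description}
\item[Type 2:] $x\to y$ \textup{(IM)}.
\item[Type 3:] $x_1+x_2+x_3+x_4=0$ \textup{(IL)}.
\item[Type 4:] $x\wedge y\to z$ \textup{(IE)}.
\item[Type 5:] both $x\to y$ and $\neg x\vee\neg y$ $(\mathrm{IS}^2_{11})$, or
all homogeneous equations $(\mathrm{IL}_0)$, or all equations with an even number
of variables $(\mathrm{IL}_3)$.
\item[Type 6:] all relations that are closed under complementing tuples and
contain both constant tuples \textup{(IN)}.
\item[Type 7:] all 0-valid relations $(\mathrm{II}_0)$, or all non-empty
relations closed under complementing tuples $(\mathrm{IN}_2)$.
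\end{description}
\end{fact}

In particular, outside type 1 the set $\clo$ contains $x\to y$ or
$x_1+x_2+x_3+x_4=0$. The next lemma is known~\cite{MMS}. It lets us use the
relations of Fact~\ref{post} freely in reductions.

\begin{lemma}\label{define}
Let $\Gamma$ be of type 2--7, and let $\Gamma'\subseteq\clo$ be finite. Every
$\Gamma'$-theory can be translated in polynomial time into a $\Gamma$-theory that
has the same models on the original variables. The number of variables and
constraints grows by a constant factor.
\end{lemma}

\begin{proof}
Take a definition of $x\to y$ or of $x_1+x_2+x_3+x_4=0$, and remove its
equalities by identifying variables. No two free variables are identified, since
no two coordinates of these relations are always equal. Equality is then
definable from $\Gamma$ alone, as $(x\to y)\wedge(y\to x)$ or as
$\exists z\,(x+y+z+z=0)$. Hence so is every relation of $\Gamma'$. Replace each
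constraint by its definition, using new variables for the quantified ones.
\end{proof}

The translation preserves the solutions for all $H$ and $M$. Homogeneous
equations of any even length can also be used when the one of length four is
available. Indeed, $x_1+\cdots+x_j=0$ splits into $x_1+x_2+x_3+u=0$ and
$u+x_4+\cdots+x_j=0$, with $u$ new.

Two observations underlie most upper bounds. First, testing whether a set is a
solution is in $\PP$ if $k=1$, in $\coNP$ for type 6, and is the conjunction of
an $\NP$ and a $\coNP$ test for type 7. Second, for types 2, 3, 4, and 6 we may
assume that $H\cup T$ is consistent. This is automatic for 1-valid languages. For
dual Horn ones, we reject an inconsistent $T$ and delete the hypotheses that are
false in its greatest model, as they are in no solution. Every subset of $H$ that
contains a solution is then a solution. We call these four types
\emph{monotone}.

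Type 1 can be settled at once.

\begin{lemma}\label{one}
For type 1, all problems are polynomial under all the orderings above.
\end{lemma}

\begin{proof}
Assume that $T$ is consistent, and call two variables equivalent if $T$ entails
their equality. Suppose that $T\not\models m$, that $S\cup T$ is consistent, and
that $S$ contains no variable equivalent to $m$. We show that
$S\cup T\not\models m$. Take a model of $S\cup T$. If $m$ is true in it, modify
it as follows, where $K$ is the set of variables linked to $m$ by chains of
equalities.

With negative clauses, set $K$ to false. With positive clauses, take the
disjunction with a model of $T\cup\{\neg m\}$ and then set $K$ to false; the
result is still above the latter model. With disequalities, complement the
connected component of $m$; it contains no unit clause and no element of $S$. In
each case we obtain a model of $S\cup T\cup\{\neg m\}$.

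Let $K_1,\ldots,K_p$ be the equivalence classes of the manifestations that $T$
does not entail. The solutions are the consistent sets that meet every $K_j$. One
exists if and only if $M\cup T$ is consistent and every $K_j$ meets $H$. In that
case, any choice of one hypothesis from each $K_j$ is a solution. With no
ordering, $h$ is relevant if and only if $M+h$ has a solution, and necessity is
decided by testing existence for $H$ and $H-h$.

For the other orderings, call a choice \emph{cheap} if it takes from each $K_j$ a
hypothesis of lowest class, or of least weight. Every other solution is improved
by a deletion or an exchange. All cheap choices have the same weight and the same
number of elements in each class, so none is preferred to another. Every
non-minimal solution has a minimal one preferred to it. Hence the cheap choices
are exactly the minimal solutions, which decides all problems.
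\end{proof}

\section{Complexity and Compilability}

We use the classes $\Sg{j}$, $\Pg{j}$, and $\Dg{j}$ of the polynomial hierarchy,
and write $\Tg{j}$ for $\Dg{j}[\log n]$. The class $\DP_j$ consists of the
differences of two sets in $\Sg{j}$, and $\DP=\DP_1$.

An input is a pair of binary strings. For abduction, the \emph{fixed part}
consists of $T$, $H$, and the classes or weights. The \emph{varying part}
consists of $M$ and the set or hypothesis to be checked. A function $f(x,n)$ is
\emph{poly-size} if the length of its value is polynomial in $\|x\|+n$. The time
needed to compute it is unrestricted.

\begin{definition}[Compilability, \cite{CDLS}]
A set of pairs $B$ is in $\nuc\C$ if there are a poly-size $f$ and a set
$B'\in\C$ such that $\langle x,y\rangle\in B$ if and only if
$\langle f(x,\|y\|),y\rangle\in B'$.

It is $\nuc\C$-hard if, for every $A\in\nuc\C$, there are poly-size $f_1,f_2$ and
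a polynomial-time $g$ such that $\langle x,y\rangle\in A$ if and only if
$\langle f_1(x,\|y\|),g(f_2(x,\|y\|),y)\rangle\in B$. It is $\nuc\C$-complete if
both conditions hold.
\end{definition}

Hardness follows from reductions whose fixed part depends only on the length of
the input. This principle is from~\cite{CDLS,Lib}, and was used earlier for
linear codes by Bruck and Naor~\cite{BN}.

\begin{definition}[Universal Hardness]
A set of pairs $B$ is \emph{universally $\C$-hard} if, for every $A\in\C$, there
are polynomial-time maps $1^n\mapsto x_n$ and $y\mapsto q(y)$ such that $y\in A$
if and only if $\langle x_{\|y\|},q(y)\rangle\in B$. It is \emph{universally
$\C$-complete} if it is also in $\C$.
\end{definition}

\begin{lemma}\label{universal}
For each class $\C$ above, a universally $\C$-complete problem is both
$\C$-complete and $\nuc\C$-complete.
\end{lemma}

\begin{proof}
Only $\nuc\C$-hardness needs a proof. Let a problem be in $\nuc\C$ by means of
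$f$ and $B'$. Encode pairs by strings $e(u,y)$ whose length depends only on
$\|u\|$ and $\|y\|$. Apply universal hardness to
$\{e(u,y)\mid\langle u,y\rangle\in B'\}$. The required functions are $f_2=f$,
$g(u,y)=q(e(u,y))$, and $f_1(x,n)=x_j$ with $j=\|e(f(x,n),0^n)\|$.
\end{proof}

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll|ccccccc}
Ordering & Problem & 1 & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
any & existence & P & P & P & P & NP & coNP$^*$ & $\Sg2$\\ \hline
none & verification & P & P & P & P & P & coNP & $\DP$\\
 & relevance & P & P & P & P & NP & coNP$^*$ & $\Sg2$\\
 & necessity & P & P & P & P & $\DP$ & $\DP{}^*$ & $\DP_2$\\ \hline
$\subseteq$-preference & verification & P & P & P & P & P & $\DP$ & $\DP$\\
 & relevance & P & P & P & NP & NP & $\Sg2$ & $\Sg2$\\
 & necessity & P & P & P & P & $\DP$ & $\DP{}^*$ & $\DP_2$\\ \hline
$\leq$-preference & verification & P & coNP & coNP & coNP & coNP & $\Pg2$ & $\Pg2$\\
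 & rel., nec. & P & $\Tg2$ & $\Tg2$ & $\Tg2$ & $\Tg2$ & $\Tg3$ & $\Tg3$\\ \hline
$\subseteq$-prioritization & verification & P & P & P & P & coNP & $\DP$ & $\Pg2$\\
 & relevance & P & NP & P & NP & $\Sg2$ & $\Sg2$ & $\Sg3$\\
 & necessity & P & coNP & coNP & coNP & $\Pg2$ & $\Pg2$ & $\Pg3$\\ \hline
$\leq$-prioritization, & verification & P & coNP & coNP & coNP & coNP & $\Pg2$ & $\Pg2$\\
penalization & rel., nec. & P & $\Dg2$ & $\Dg2$ & $\Dg2$ & $\Dg2$ & $\Dg3$ & $\Dg3$
\end{tabular}
\caption{Abduction by type of language. Starred problems are in $\nuc\PP$.}
\label{tab}
\end{table}

\begin{theorem}\label{main}
Let $\Gamma$ be a finite Boolean constraint language, and consider a problem of
Table~\ref{tab} on $\Gamma$-theories.
\begin{enumerate}
\item If its entry is $\PP$, it is polynomial.
\item If its entry is $\C^*$, it is $\C$-complete and belongs to $\nuc\PP$.
\item If its entry is any other class $\C$, it is universally $\C$-complete, and
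hence both $\C$-complete and $\nuc\C$-complete.
\end{enumerate}
\end{theorem}

If a problem of the third kind were in $\nuc\PP$, the compiled forms of $x_n$,
one for each query length, would be polynomial advice for satisfiability. Thus,
unless $\NP\subseteq\PP/\mathrm{poly}$, the starred entries are exactly the
intractable problems that preprocessing makes tractable.

Sections~\ref{none}--\ref{affine} prove the theorem. By Lemma~\ref{one}, we
assume from now on that $\Gamma$ is not of type 1.

\section{Compilability: No Ordering}\label{none}

We first describe the constructions shared by the hardness proofs. We then apply
them to the problems in which all solutions are equally plausible.

\subsection{The Method}

We encode a circuit in the theory and let the manifestations supply its input. A
\emph{1-condition} $Q(X,Y)$ is a Boolean circuit with gates of fan-in at most
two. A \emph{2-condition} has the form $\forall Z\,C(X,Y,Z)$, where $C$ is such a
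circuit and $Z$ may be empty. Both kinds are closed under conjunction and
disjunction. For every $A\in\Sg{k}$ and every $n$, we can build in polynomial
time a $k$-condition $Q$ with $|Y|=n$ such that $y\in A$ if and only if $Q(X,y)$
is satisfiable. We say that $Q$ \emph{describes} $A$.

All constructions below take polynomial time. Unless stated otherwise, only the
manifestations $M_y$ and the candidate solution depend on $y$. The reductions
therefore prove universal hardness.

Fix a $k$-condition $Q$. If $k=1$, add one variable per gate to $X$ and write $Q$
in 3CNF in the usual way. Each satisfying assignment extends to the new variables
uniquely and in polynomial time. Let $W=X\cup Y$, and let $L$ be the set of
literals over $W$. We identify an assignment with its set of true literals, and
let $\Mod(y)$ be the set of assignments to $W$ that extend $y$ and satisfy $Q$.

By \emph{clauses} we now mean the members of the following indexed family of
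subsets of $L$:
\begin{itemize}
\item a \emph{pair clause} $\{w,\neg w\}$ for each $w\in W$;
\item an \emph{input clause} $\{\ell\}$ for each literal $\ell$ over $Y$;
\item the clauses of $Q$, if $k=1$.
\end{itemize}
All clauses are \emph{active} for $y$, except the input clauses that $y$
falsifies.

\begin{definition}[Cover]
A set $U\subseteq L$ is a \emph{cover} for $y$ if it meets all active clauses
and, when $k=2$, either contains two complementary literals or satisfies $Q$.
\end{definition}

The covers without complementary literals are exactly the elements of $\Mod(y)$.
Covers are useful because they can be expressed in languages that cannot make two
hypotheses inconsistent.

For $k=2$ we build 3CNF theories and translate them by the next lemma. The device
of letting a variable stand for a constant is from~\cite{CZ,NZ}. We need a
version that preserves the whole set of solutions.

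\begin{lemma}\label{lift}
Let $\Gamma$ be of type 6 or 7. Let $T$ be a 3CNF theory with a model in which
all of $H$ is false. For type 6, assume also that $H\cup T$ is consistent. There
are a new variable $t$ and a $\Gamma$-theory $T'$ of linear size such that, for
all $M$,
\[
\SOL(H+t,M+t,T')=\{S+t\mid S\in\SOL(H,M,T)\}.
\]
\end{lemma}

\begin{proof}
Add tautologies so that $T$ is non-empty and mentions all of $H$. For type 7,
replace each $\gamma(\bar x)\in T$ by
\[
t\to\gamma(\bar x)
\qquad\text{or by}\qquad
(t\wedge\gamma(\bar x))\vee(\neg t\wedge\gamma(\neg\bar x)),
\]
according to the case of Fact~\ref{post}. For type 6, take a second new variable
$f$ and use
\[
(t\wedge\neg f\wedge\gamma(\bar x))\vee(\neg t\wedge f\wedge\gamma(\neg\bar x))
\vee(\bar x,t,f\text{ are all equal}).
\]
These relations are in $\clo$, so Lemma~\ref{define} applies.

Complementing the given model of $T$ yields a model of $T'$ in which $H$ is true
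and $t$ is false. Every solution therefore contains $t$. The models of $T'$ with
$t$ true restrict to the models of $T$ and, for type 6, to the all-true
assignment. The latter satisfies every $M$. It does not affect consistency
either, because $H\cup T$ is consistent.
\end{proof}

A hypothesis that is in all solutions changes no comparison. When using this
lemma we put $t$ in the first class, add it to the candidate solution, and omit
it from the notation.

The lemma applies in particular to \emph{circuit theories}. Such a theory
expresses in 3CNF, with gate variables, a set of definitions
$m\leftrightarrow F_m(H,Z)$, where each $F_m$ is monotone in $H$ for every value
of $Z$. Every assignment to $H\cup Z$ extends to a model. By monotonicity, $S$
entails $m$ if and only if $F_m(S,z)$ holds for all $z$. Here $S$ is read as the
assignment that makes exactly its elements true.

Give each literal $\ell\in L$ a non-empty \emph{block} $B_\ell$ of hypotheses,
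the blocks being disjoint. Let
\[
B(U)=\bigcup_{\ell\in U}B_\ell,\qquad \on(S)=\{\ell\mid B_\ell\subseteq S\}.
\]
When the blocks are singletons we write $B_\ell=\{[\ell]\}$.

\begin{lemma}\label{cover}
Let $H=B(L)$. There are a theory $T$ and sets $M_y$ such that
\[
\SOL(H,M_y,T)=\{S\subseteq H\mid\on(S)\text{ is a cover for }y\}.
\]
The theory consists of implications if $k=1$, and is a circuit theory if $k=2$.
\end{lemma}

\begin{proof}
Let $k=1$. For each clause $\{\ell_1,\ldots,\ell_j\}$ and each choice of
$b_i\in B_{\ell_i}$, introduce a manifestation $m$ with the implications
$b_1\to m,\ldots,b_j\to m$. There are polynomially many, as $j\leq3$. Let $M_y$
contain the manifestations of the active clauses. A set $S$ fails to entail some
manifestation of a clause exactly when it omits an element of each of its blocks.

Let $k=2$. For each clause $c$, define $m_c$ by the circuit saying that $\on(S)$
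meets $c$. Define $m_Q$ by the circuit $F_Q(S,z)$ saying that $\on(S)$ contains
complementary literals, or is an assignment to $W$ that satisfies $C$ together
with $z$. This circuit is monotone, since a proper superset of an assignment
contains complementary literals. Let $M_y$ consist of $m_Q$ and the $m_c$ with
$c$ active.
\end{proof}

We call this theory the \emph{cover theory} of $Q$. For types 5 and 7 we can also
exclude complementary literals. The \emph{trace} of a set $S$ is
$\{\ell\mid[\ell]\in S\}$.

\begin{lemma}\label{exact}
Let $\Gamma$ be of type 5 or 7. There are a $\Gamma$-theory $T$, a set $H$
containing distinct hypotheses $[\ell]$ for $\ell\in L$, and sets $M_y$, such
that the traces of the solutions of $\langle H,M_y,T\rangle$ are exactly the
elements of $\Mod(y)$. From $a\in\Mod(y)$, a subset-minimal solution with trace
$a$ can be computed in polynomial time.
\end{lemma}

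\begin{proof}
Suppose first that $\Gamma$ is of type 7, or that $\clo$ contains $x\to y$ and
$\neg x\vee\neg y$. Take the cover theory with singleton blocks, and add
$\neg[w]\vee\neg[\neg w]$ for all $w\in W$. The consistent sets are those whose
trace has no complementary literals. Such a set $S$ entails no new manifestation,
because in the cover theory a failure of entailment is witnessed by a model whose
true hypotheses are exactly $S$. The solutions are thus the sets
$\{[\ell]\mid\ell\in a\}$ with $a\in\Mod(y)$. Lemma~\ref{define} or~\ref{lift}
gives a $\Gamma$-theory.

In the two affine cases of Fact~\ref{post}, take hypotheses $v_\ell$ for
$\ell\in L$, and $e_{c,\ell}$ for each clause $c$ and $\ell\in c$. The equations
are
\[
v_w+v_{\neg w}=1,\qquad e_{c,\ell}+m_c+v_\ell=1.
\]
Let $M_y=\{m_c\mid c\text{ active}\}$. Let $[\ell]$ be $e_{c,\ell}$ for the pair
clause $c$ that contains $\ell$.

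Let $S$ be a solution, fix a model of $S\cup T$, and let $a$ be the set of
literals $\ell$ with $v_\ell$ true. For each active $c$, the set $S$ contains
some $e_{c,\ell}$. Otherwise, complementing $m_c$ and all $e_{c,\ell}$ would give
a model of $S\cup T$ with $m_c$ false. Whenever $c$ is active and
$e_{c,\ell}\in S$, the second equation gives $\ell\in a$. Hence $a\in\Mod(y)$,
and $a$ is the trace of $S$.

Conversely, let $a\in\Mod(y)$. Take all $v_\ell$ with $\ell\in a$ and, for each
active $c$, one $e_{c,\ell}$ with $\ell\in a$. This set has a model in which all
$m_c$ are true, and it entails $M_y$.

It remains to use only available equations. Add a new variable $t$ to $H$ and
$M_y$. For $\mathrm{IL}_0$, replace every right-hand side by $t$. For
$\mathrm{IL}_3$, do so only in the equations with three variables. If $S$ is an
old solution, $S+t$ is a new one. If $S$ is a new solution, it entails $t$, so
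$S-t$ is an old one. The traces are unchanged.

Finally, deleting hypotheses while a solution remains takes polynomial time. It
preserves the trace, since no assignment contains another.
\end{proof}

\subsection{Existence of Solutions}

The starred problems are treated together in Theorem~\ref{star}. The rest of the
first row of the table follows from the last lemma.

\begin{theorem}\label{existence}
Existence is polynomial for types 2--4, and universally $\Sg{k}$-complete for
types 5 and 7.
\end{theorem}

\begin{proof}
For a monotone type, it is enough to test whether $H$ is a solution. For types 5
and 7, we guess a solution and test it. Hardness is Lemma~\ref{exact}, applied to
a condition that describes a set in $\Sg{k}$.
\end{proof}

\subsection{Verification}

The following construction is used three times. Every set in $\DP$ can be written
as $A_1\setminus A_2$ with $A_1,A_2\in\coNP$. Describe $A_i$ by
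$Q_i=\forall Z\,C_i(Y,Z)$, so that $W=Y$. Take the cover theory of $Q_1$ with
singleton blocks. Add a hypothesis $h$, and add to $M_y$ a manifestation defined
by $h\vee F_{Q_2}$. The result is a circuit theory, and is thus available for
types 6 and 7.

Let $S_y=\{[\ell]\mid\ell\text{ is true in }y\}$. Because of the input clauses,
every solution contains $S_y$. Moreover,
\begin{equation}\label{dp}
\begin{aligned}
S_y+h\text{ is a solution}&\iff y\in A_1,\\
S_y\text{ is a solution}&\iff y\in A_1\cap A_2.
\end{aligned}
\end{equation}

\begin{theorem}
With no ordering, verification is polynomial for types 2--5, universally
$\coNP$-complete for type 6, and universally $\DP$-complete for type 7.
\end{theorem}

\begin{proof}
The upper bounds are those of the solution test. Hardness for type 6 is the first
line of~(\ref{dp}).

For type 7, take again the cover theory of $Q_1$. Add the formulae
$\neg[w]\vee\neg[\neg w]$, a hypothesis $h$, and a 3CNF encoding of
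\[
h\to\neg C_2\bigl(([w])_{w\in Y},Z'\bigr),
\]
with $Z'$ new. There is a model with all hypotheses false, so Lemma~\ref{lift}
applies. In every model of $S_y$, the variables $[w]$ take the values $y$. Thus
$S_y+h$ is consistent with the theory if and only if $y\notin A_2$. In that case
it entails $M_y$ if and only if $y\in A_1$.
\end{proof}

\subsection{Relevance and Necessity}

With no ordering, $h$ is relevant if and only if $M+h$ has a solution. It is
necessary if and only if $H$ contains a solution and $H-h$ does not. Necessity is
the same problem under $\subseteq$-preference, since every solution contains a
subset-minimal one.

\begin{theorem}\label{relnone}
Relevance with no ordering is polynomial for types 2--4, and universally
$\Sg{k}$-complete for types 5 and 7. Necessity, with no ordering or with
$\subseteq$-preference, is polynomial for types 2--4, and universally
$\DP_k$-complete for types 5 and 7.
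\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{existence}. Let $Q_1,Q_2$ describe
$A_1,A_2\in\Sg{k}$ and share only the variables $Y$. Let $g$ be a new variable.

Apply Lemma~\ref{exact} to $Q_1\wedge g$. Then $[g]$ is relevant if and only if
$y\in A_1$. Now apply it to $Q_1\wedge(g\vee Q_2)$. Solutions exist if and only
if $y\in A_1$. If they do, one of them omits $[g]$ if and only if $y\in A_2$.
Hence $[g]$ is necessary if and only if $y\in A_1\setminus A_2$.
\end{proof}

We come to the problems that preprocessing simplifies.

\begin{theorem}\label{star}
Let $\Gamma$ be of type 6. Existence and relevance with no ordering are
$\coNP$-complete. Necessity with no ordering or with $\subseteq$-preference is
$\DP$-complete. All four problems are in $\nuc\PP$.
\end{theorem}

\begin{proof}
Store the set $E$ of variables entailed by $H\cup T$. For each $h\in H$, store
the set $E_h$ of variables entailed by $(H-h)\cup T$. Since the type is monotone,
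existence and relevance both amount to $M\subseteq E$. Necessity amounts to
$M\subseteq E$ and $M\not\subseteq E_h$. This proves all membership claims.

For hardness, use the theory of~(\ref{dp}), but let the set of hypotheses be
$S_y+h$. A solution exists, and $h$ is relevant, if and only if $y\in A_1$. The
hypothesis $h$ is necessary if and only if $y\in A_1\setminus A_2$.
\end{proof}

In the last reduction $H$ depends on $y$, but $T$ does not. The gain is therefore
lost if $H$ is moved to the varying part: the four problems then become
universally hard as well.

\section{Compilability: Preferences}

Under $\subseteq$-preference, singleton blocks are enough. Under
$\leq$-preference, we use the sizes of the blocks to make complementary literals
too expensive.

\subsection{A General Result}

The next lemma is stated for $\leq$-prioritization, as it is needed again in
Section~\ref{prio}. The \emph{cost} $\kappa(S)$ of a set is the vector
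$(|S\cap H_d|,\ldots,|S\cap H_1|)$, and costs are compared lexicographically. A
cover $U$ is \emph{optimal} if $\kappa(B(U))$ is least among the covers for $y$.

\begin{lemma}\label{cost}
Let the blocks have odd size, and let $B(L)$ be partitioned into $d$ classes.
There are a fixed part over $\Gamma$, with $d$ classes and possibly with further
hypotheses, and sets $M_y$, such that under $\leq$-prioritization:
\begin{enumerate}
\item the sets $S\cap B(L)$, for $S$ a minimal solution, are exactly the sets
$B(U)$, for $U$ an optimal cover;
\item from $a\in\Mod(y)$ we can compute in polynomial time a solution that is
minimal if and only if $a$ is optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k=2$ or $\clo$ contains $x\to y$, use the cover theory and the solution
$B(a)$. Otherwise $k=1$, and the homogeneous equations of even length are
available.

Let $p$ be the least even number larger than all block sizes. For each clause $c$
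and $\ell\in c$, add to $H_d$ a set $P_{c,\ell}$ of $p$ new hypotheses. These
sets have the same cost $\pi$, which exceeds the cost of every block. The theory
consists of the equations
\[
m_c+\sum_{x\in B_\ell}x+\sum_{x\in P_{c,\ell}}x=0\qquad(\ell\in c),
\]
and $M_y=\{m_c\mid c\text{ active}\}$. The equations have even length, so the
all-true assignment is a model.

Given $S$, form the bipartite graph that joins $c$ to $\ell$ when
$P_{c,\ell}\subseteq S$. Let $\beta_\ell$ be the sum of the variables of
$B_\ell$. In a model of $S$ and the theory, $m_c=\beta_\ell$ along each edge, and
$\beta_\ell=1$ for $\ell\in\on(S)$. Conversely, any values of the $m_c$ and
$\beta_\ell$ that obey these rules come from such a model. Indeed, each $B_\ell$
or $P_{c,\ell}$ not contained in $S$ has a variable with which its sum can be
adjusted. Thus $S$ entails $m_c$ if and only if the component of $c$ contains a
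literal of $\on(S)$.

Let $\alpha$ be the number of active clauses. Every cover $U$ gives a solution of
cost $\alpha\pi+\kappa(B(U))$: take $B(U)$ and, for each active $c$, one set
$P_{c,\ell}$ with $\ell\in c\cap U$.

Now let $S$ be any solution. Let $U$ be the set of literals in the components
that contain an active clause. It is a cover. Consider one such component, with
$i$ active clauses and $j$ literals. It has at least $i+j-1$ edges, and contains
a literal $\ell\in\on(S)$. It therefore contributes at least
\[
i\pi+(j-1)\pi+\kappa(B_\ell)
\]
to the cost of $S$. This is at least $i\pi$ plus the cost of the blocks of its
$j$ literals, and is strictly more if $j>1$. Summing over the components,
\[
\kappa(S)\geq\alpha\pi+\kappa(B(U)).
\]
Equality forces $j=1$ in each of them, and $S\cap B(L)=B(U)$. Both claims follow.
\end{proof}

\subsection{Verification}

\begin{theorem}\label{verpref}
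Under $\subseteq$-preference, verification is polynomial for types 2--5 and
universally $\DP$-complete for types 6 and 7. Under $\leq$-preference, it is
universally $\Pg{k}$-complete for types 2--7.
\end{theorem}

\begin{proof}
A solution $S$ is subset-minimal if and only if $(S-h)\cup T\not\models M$ for
all $h\in S$. This test is in $\PP$ if $k=1$, and in $\NP$ if $k=2$. In the
instance of~(\ref{dp}), all solutions contain $S_y$. Hence $S_y+h$ is a
subset-minimal solution if and only if $y\in A_1\setminus A_2$.

Under $\leq$-preference, we check that the candidate is a solution and that no
smaller set is one. This is in $\Pg{k}$. For hardness, let $Q'$ describe the
complement of $A\in\Pg{k}$, and let $Q=\neg b\vee Q'$ with $b$ new. Give
$B_{\neg b}$ size 5 and all other blocks size 3.

An assignment $a\in\Mod(y)$ with $b$ false is easily computed. It costs $3|W|+2$.
An element of $\Mod(y)$ with $b$ true costs $3|W|$, and a cover with
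complementary literals costs at least $3|W|+3$. So $a$ is optimal if and only if
$y\in A$, and Lemma~\ref{cost} applies with $d=1$.
\end{proof}

\subsection{Relevance and Necessity}

Necessity under $\subseteq$-preference has already been settled. As for
relevance, in a monotone type $h$ is in a subset-minimal solution if and only if
there is a set $S$ such that $S+h$ is a solution and $S$ is not. Indeed, every
solution contained in such an $S+h$ contains $h$. Type 3 is left to
Section~\ref{affine}.

\begin{theorem}
Under $\subseteq$-preference, relevance is polynomial for type 2, and universally
$\Sg{k}$-complete for types 4--7.
\end{theorem}

\begin{proof}
The claim for type 2 is due to Schmidt et al.~\cite{SMLF}, and has a short proof.
For each $m\in M$ with $T\not\models m$, let $S_m$ be the set of hypotheses that
are true in the greatest model of $T\cup\{\neg m\}$. It is the largest set that
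does not entail $m$. Hence $h$ is relevant if and only if some $S_m+h$ is a
solution.

Membership in $\Sg{k}$ follows by guessing a set and applying
Theorem~\ref{verpref}. For types 5 and 7, the reduction of Theorem~\ref{relnone}
still works, since every element of $\Mod(y)$ is the trace of a subset-minimal
solution.

For types 4 and 6, let $Q$ describe $A\in\Sg{k}$. Extend its cover theory, with
singleton blocks, by a hypothesis $h$ and a manifestation $m^*\in M_y$. For type
4, add $h\to m^*$ and $[w]\wedge[\neg w]\to m^*$ for all $w\in W$. For type 6,
define $m^*$ as the disjunction of the bodies of these rules. For $h\notin S$,
the set $S+h$ is a solution if and only if the trace of $S$ is a cover. In that
case, $S$ fails to be a solution if and only if its trace has no complementary
literals. So $h$ is relevant if and only if $\Mod(y)\neq\emptyset$.
\end{proof}

For the orderings by cost we encode oracle computations as in
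Krentel~\cite{Kre}. Let $A$ be decided by a clocked polynomial-time machine with
an oracle in $\Sg{k}$. On inputs of length $n$, we may assume that it asks
exactly $r=r(n)$ queries, of a length that depends only on $n$. Let $Q$ be the
$k$-condition on $Y$, bits $b_1,\ldots,b_r,o$, and witnesses $X_1,\ldots,X_r$
that states the following.
\begin{itemize}
\item The bit $o$ is the output on input $Y$ and answers $b_1,\ldots,b_r$.
\item If $b_i$ is true, then $X_i$ witnesses that the query asked after the
answers $b_1,\ldots,b_{i-1}$ belongs to the oracle.
\end{itemize}

The vector $b^*$ of correct answers occurs in $\Mod(y)$. If another vector
occurs, then at the first difference it has 0 where $b^*$ has 1. So $b^*$ is the
lexicographically largest vector that occurs.

If $A\in\Tg{k+1}$, we may assume that the queries do not depend on the answers,
by asking all the polynomially many possible ones. Every vector that occurs is
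then below $b^*$ in each coordinate, and $b^*$ is the only one with fewest zeros.

\begin{theorem}\label{theta}
Under $\leq$-preference, relevance and necessity are universally
$\Tg{k+1}$-complete for types 2--7.
\end{theorem}

\begin{proof}
Binary search with a $\Sg{k}$ oracle finds the least size of a solution, if there
is one. A last query asks for a solution of that size with, or without, $h$.

For hardness, take the condition $Q$ above. Give each $B_{\neg b_i}$ size $2r+3$,
and all other blocks size $2r+1$. An element of $\Mod(y)$ in which $j$ of the
$b_i$ are false costs $(2r+1)|W|+2j$. A cover with complementary literals costs
at least $(2r+1)(|W|+1)$, which is more. The optimal covers are therefore the
elements of $\Mod(y)$ with answers $b^*$.

Take $h\in B_o$. By Lemma~\ref{cost}, minimal solutions exist. All of them
contain $h$ if $y\in A$, and none does otherwise.
\end{proof}

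\section{Compilability: Prioritization and Penalization}\label{prio}

Penalization and $\leq$-prioritization are handled by Lemma~\ref{cost}. For
$\subseteq$-prioritization, the monotone types are easier than the others because
minimality has a local test.

\begin{lemma}\label{local}
In a monotone type, a solution $S$ is minimal under $\subseteq$-prioritization if
and only if there are no $i$ and $h\in S\cap H_i$ such that
$(S-h)\cup H_1\cup\cdots\cup H_{i-1}$ is a solution.
\end{lemma}

\begin{proof}
Each of these sets is preferred to $S$. Conversely, every set preferred to $S$ is
contained in one of them.
\end{proof}

\subsection{Verification}

\begin{theorem}\label{verprio}
Under $\leq$-prioritization and penalization, verification is universally
$\Pg{k}$-complete for types 2--7. Under $\subseteq$-prioritization, it is
polynomial for types 2--4, universally $\DP$-complete for type 6, and universally
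$\Pg{k}$-complete for types 5 and 7.
\end{theorem}

\begin{proof}
For all three orderings, checking that a set is a solution and that no solution
is preferred to it is in $\Pg{k}$. Lemma~\ref{local} gives the smaller bounds for
the monotone types. The lower bounds follow from Theorem~\ref{verpref}, except
for $\subseteq$-prioritization in types 5 and 7.

For these, let $Q'$ describe the complement of $A\in\Pg{k}$, and apply
Lemma~\ref{exact} to $g\vee Q'$, with $g$ new. Let $H_2=\{[g]\}$, and put all
other hypotheses in $H_1$. Compute an element of $\Mod(y)$ with $g$ true, and a
subset-minimal solution $S$ with that trace. No solution that contains $[g]$ is
preferred to $S$, while every solution without $[g]$ is. Thus $S$ is minimal if
and only if $y\in A$.
\end{proof}

\subsection{Relevance and Necessity}

\begin{theorem}
Under $\leq$-prioritization and penalization, relevance and necessity are
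universally $\Dg{k+1}$-complete for types 2--7.
\end{theorem}

\begin{proof}
Membership follows by binary search on the weight, as in Theorem~\ref{theta}. For
hardness, take the condition $Q$ that encodes the oracle computation. Give every
block one hypothesis in $H_{r+1}$, and give $B_{\neg b_i}$ two more in
$H_{r+1-i}$.

An optimal cover first minimizes its number of literals, so it belongs to
$\Mod(y)$. It then maximizes $(b_1,\ldots,b_r)$ lexicographically, so it has
answers $b^*$. By Lemma~\ref{cost}, the element of $B_o$ is in all minimal
solutions if $y\in A$, and in none otherwise.
\end{proof}

\begin{theorem}\label{relprio}
Under $\subseteq$-prioritization, relevance and dispensability are universally
$\Sg{k}$-complete for types 2, 4, and 6, and universally $\Sg{k+1}$-complete for
types 5 and 7.
\end{theorem}

\begin{proof}
For membership, guess a set with, or without, $h$ and apply
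Theorem~\ref{verprio}. Dispensability also holds when there is no solution, which
can be tested within the same class.

For types 2, 4, and 6, let $Q$ describe $A\in\Sg{k}$. Take its cover theory with
singleton blocks, and add hypotheses $g,h$ and a manifestation $m^*\in M_y$. If
$k=1$, add $g\to m^*$, $h\to m^*$, and $g\to m$ for each old manifestation $m$
that does not come from a pair clause. If $k=2$, define $m^*$ by $g\vee h$, and
replace $F_m$ by $F_m\vee g$ for the same manifestations $m$. The classes are
\[
H_1=\{h\},\qquad H_2=\{g\},\qquad H_3=\{[\ell]\mid\ell\in L\}.
\]

The trace of a solution meets all pair clauses, and any such trace together with
$g$ gives a solution. The traces of the minimal solutions are therefore all the
assignments $a$ to $W$. If $a\in\Mod(y)$, the minimal solution with trace $a$
contains $h$ and not $g$. Otherwise it contains $g$ and not $h$. Hence $h$ is
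relevant, and $g$ is dispensable, if and only if $y\in A$.

For types 5 and 7, let $A\in\Sg{k+1}$. There is a $k$-condition $Q'(X_0,X_1,Y)$
such that $y\in A$ if and only if $Q'(u,X_1,y)$ is unsatisfiable for some
assignment $u$ to $X_0$. Apply Lemma~\ref{exact} to $g\vee Q'$. Put in $H_3$ the
hypotheses $[\ell]$ for the literals over $X_0$, let $H_2=\{[g]\}$, and put the
rest in $H_1$.

Every assignment $u$ occurs as the $H_3$ part of a solution, and different
assignments are incomparable. So every $u$ occurs in a minimal solution. Such a
solution contains $[g]$ if and only if $Q'(u,X_1,y)$ is unsatisfiable, and it
contains exactly one of $[g]$ and $[\neg g]$. Hence $[g]$ is relevant, and
$[\neg g]$ is dispensable, if and only if $y\in A$.
\end{proof}

\section{The Affine Case}\label{affine}

What remains of Theorem~\ref{main} is type 3, under the orderings by inclusion.
Here relevance and dispensability behave differently.

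The complements of the models of a 1-valid affine theory form a vector space.
Each variable is a linear form on this space, and we treat it as a vector. A set
$S$ entails $m$ if and only if $m$ vanishes wherever all of $S$ does, that is, if
and only if $m$ is in the span of $S$. We assume that $H$ spans $M$, since
otherwise there is no solution.

Let $V_i$ be the span of $H_1\cup\cdots\cup H_i$, with $V_0=\{0\}$. A
\emph{graded basis} is a set $G\subseteq H$ such that $G\cap H_i$ is a basis of
$V_i$ modulo $V_{i-1}$, for every $i$. It is a basis of $V_d$. Let $\supp_G(M)$
be the set of elements of $G$ that occur in the expansion of some $m\in M$ in
this basis.

\begin{lemma}\label{graded}
Under $\subseteq$-prioritization, the minimal solutions are exactly the sets
$\supp_G(M)$, where $G$ is a graded basis.
\end{lemma}

\begin{proof}
The set $S=\supp_G(M)$ is a solution. If $h\in S\cap H_i$, the span of $G-h$
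contains $S-h$ and $V_{i-1}$, but misses an element of $M$. By Lemma~\ref{local},
$S$ is minimal.

Conversely, let $S$ be minimal. By the same lemma, no $h\in S\cap H_i$ is in the
span of $(S\cap H_i)-h$ and $V_{i-1}$. Hence $S$ extends to a graded basis $G$.
Since $S$ spans $M$, it contains the solution $\supp_G(M)$. By minimality, the
two sets are equal.
\end{proof}

\begin{theorem}
Let $\Gamma$ be of type 3. Relevance is polynomial under
$\subseteq$-prioritization, and hence under $\subseteq$-preference. Necessity
under $\subseteq$-prioritization is universally $\coNP$-complete.
\end{theorem}

\begin{proof}
The graded bases are the bases of a matroid $\mathcal N$ on $H$: the direct sum,
over $i$, of the linear matroids of $H_i$ modulo $V_{i-1}$. A loop of
$\mathcal N$ is not relevant, so assume that $h$ is not a loop.

Let $m\in M$ be a non-zero vector. Then $h$ occurs in the expansion of $m$ in $G$
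if and only if $h\in G$ and $G-h$ is linearly independent modulo $m$. Such a $G$
exists if and only if two matroids on $H-h$ have a common independent set of size
$\dim V_d-1$. They are the contraction $\mathcal N/h$ and the linear matroid of
$H-h$ modulo $m$. By Edmonds' theorem~\cite{Edm}, a largest common independent
set of two matroids can be found in polynomial time from independence tests. Here
the tests are done by Gaussian elimination. By Lemma~\ref{graded}, trying all $m$
decides relevance.

Necessity is in $\coNP$ by Theorems~\ref{existence} and~\ref{verprio}. For
hardness, let the 1-condition $Q$ describe $A\in\NP$. The classes are
\[
H_1=\{h,t\},\quad H_2=\{[\ell]\mid\ell\in L\},\quad
H_3=\{p_{c,\ell},q_{c,\ell}\mid c\text{ a clause},\ \ell\in c\}.
\]
The theory consists of the following homogeneous equations of even length:
\[
[w]+[\neg w]=h+t,\qquad
p_{c,\ell}+q_{c,\ell}=[\ell]+t,\qquad
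m_c=h+|c|\,t+\sum_{\ell\in c}p_{c,\ell}.
\]
Let $M_y=\{m_c\mid c\text{ active}\}$. It is spanned by $H$.

The variables $h$, $t$, $[w]$, and $p_{c,\ell}$ can be set freely and determine
the others. A graded basis $G$ therefore consists of $h$, $t$, one of $[w]$ and
$[\neg w]$ for each $w$, and one of $p_{c,\ell}$ and $q_{c,\ell}$ for each
$c,\ell$. These choices are arbitrary. Let $a=\{\ell\mid[\ell]\notin G\}$, which
is an assignment to $W$.

We compute coefficients of $h$ in the basis $G$. That of $[\ell]$ is 1 if and
only if $\ell\in a$. That of $p_{c,\ell}$ is 1 if and only if $\ell\in a$ and
$q_{c,\ell}\in G$. That of $m_c$ is thus
\[
1+|\{\ell\in c\cap a\mid q_{c,\ell}\in G\}| \pmod 2.
\]
For a given $a$, this can be made zero for all active $c$ if and only if $a$
meets all active clauses, that is, $a\in\Mod(y)$. By Lemma~\ref{graded}, $h$ is
necessary if and only if $y\notin A$.
\end{proof}

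This completes the proof of Theorem~\ref{main}.

\section{The Subexponential Case}

The compilability classes only concern data of polynomial size. Our reductions
give more. Let $\tau$ be a non-decreasing function. A problem is \emph{compilable
within $\tau$} if every fixed part with at most $N$ variables and constraints in
total can be mapped to a string of length at most $\tau(N)$, from which one fixed
Turing machine answers each query in time $\tau(N)$. By tabulating the answers,
every problem of Table~\ref{tab} is compilable within $2^{O(N)}$.

\begin{theorem}\label{size}
Consider a problem whose entry in Table~\ref{tab} is neither $\PP$ nor starred,
and suppose that it is compilable within $\tau$. There is a constant $c$ such
that, for every circuit $C(X,Y)$ with $s$ gates and inputs, the function
$y\mapsto\exists X\,C(X,y)$ has a circuit of size $(s+\tau(cs))^{O(1)}$.
\end{theorem}

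\begin{proof}
We specialize the reduction for the problem so that its answer is the
satisfiability of $C(X,y)$, or the negation of it.

Where the reduction starts from one condition describing a set in $\Sg{k}$, use
$C$. In Theorem~\ref{relnone}, use $Q_1=C$ and let $Q_2$ be false. In the
verification reductions based on $S_y$, use $Q_1=\forall X\,\neg C$ and let $Q_2$
be false. In the second part of Theorem~\ref{relprio}, let $X_0$ be empty. For
relevance and necessity under the three orderings by cost, use
Theorem~\ref{theta} with $r=1$ and
$Q=(\neg b_1\vee C)\wedge(o\leftrightarrow b_1)$.

There are now $O(s)$ literals and clauses. Blocks have size at most 5, and the
sets $P_{c,\ell}$ have size at most 6. Each literal, clause, and gate contributes
a bounded number of variables and constraints. Lemmas~\ref{define} and~\ref{lift}
add a constant factor. The fixed part thus has size at most $cs$, and it does not
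depend on $y$.

The required circuit has the compiled string built in. It computes the query from
$y$, with $s^{O(1)}$ gates, and simulates the machine for $\tau(cs)$ steps.
\end{proof}

The assumption of the next corollary is a non-uniform version of the
Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}; see also~\cite{MIT}. The
Exponential Time Hypothesis is not used. Sorting networks were applied to
preprocessing in the same way by Feige and Jozeph~\cite{FJ}.

\begin{corollary}\label{sh}
Assume that there is no $\delta>0$ such that satisfiability of 3CNF formulae with
$n$ clauses has circuits of size $2^{O(n^{1-\delta})}$. Then no problem whose
entry is neither $\PP$ nor starred is compilable within $2^{O(N^{1-\epsilon})}$,
for any $0<\epsilon<1$.
\end{corollary}

\begin{proof}
Let $Y$ list the $3n$ literal occurrences of a formula, with variable names of
$O(\log n)$ bits. Let $X$ give a value to the variable of each occurrence. A
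circuit checks that every clause has a true literal, sorts the occurrences by
name, and checks that neighbors with the same name have the same value. Batcher's
network~\cite{Bat} sorts with $O(n\log^2n)$ comparators, so this circuit has size
$O(n\log^3n)$. Theorem~\ref{size} would give circuits of size
$2^{O(n^{1-\epsilon/2})}$ for satisfiability.
\end{proof}

\section{Conclusions}

We have determined the compilability of abduction for every finite Boolean
constraint language, with no ordering and with the five standard orderings. The
conclusion that Liberatore and Schaerf reached for general and Horn theories
extends to languages as weak as implications or parity equations: every hard
problem there is complete for the corresponding compilability class.

The exceptions are the languages that are 1-valid but not Schaefer. There, the
hypotheses never conflict. Four problems then depend only on polynomially many
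entailments, all of which can be decided before the observation is known. The
other problems over the same languages keep their full complexity, as do these
four if the hypotheses are not known in advance.

Our lower bounds concern exact answers in the worst case, and the bound of
Corollary~\ref{sh} is conditional. They leave room for approximation after
preprocessing. A classification for other orderings, or for variables with more
than two values, is also left open.

\end{document}
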